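# The Beta-Beta Achievability Bound: A Short Proof by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beta-beta achievability bound of Yang, Collins, Durisi, Polyanskiy, and Poor guarantees a channel code whose size is at least twice a ratio of two Neyman-Pearson $\beta$ functions, both involving an auxiliary output distribution. This paper gives a short self-contained proof of that bound in its original generality (arbitrary channel, average error probability) and with the same constant. The proof applies the classical threshold-decoding inequality to one truncated test. The auxiliary distribution plays no part in the coding argument and appears only in the last line.

The proof also shows that, for a given input distribution, the fully optimized beta-beta bound equals the dependence-testing bound that it was known to contain.

As an application, the finite-blocklength wideband-slope expansions of the same authors are rederived without large-deviation estimates. The derivation covers the Gaussian channel with error probability $0<\epsilon<1$, and the Rayleigh-fading channel with perfect receiver channel knowledge and $0<\epsilon<1/2$.

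**Index Terms:** Achievability bound, channel coding, dependence testing, finite blocklength, wideband slope.

## I. Introduction

### A. Background

The capacity of a stationary memoryless channel is the largest mutual information between its input and its output [1]. A standard way to evaluate or bound this quantity is the *golden formula*
$$
I(X;Y)=D(P_{XY}\|P_XQ_Y)-D(P_Y\|Q_Y),
$$
which trades the true output distribution $P_Y$ for a more convenient $Q_Y$. At finite blocklength, relative entropy gives way to the performance of binary hypothesis tests [2], and one would like to make the same trade.

We work with a channel $P_{Y|X}$ from a measurable space $\mathcal A$ to a measurable space $\mathcal B$. An $(M,\epsilon)$ code consists of $M$ codewords in $\mathcal A$ and a deterministic decoder whose error probability, averaged over the messages, is at most $\epsilon$.

A *test* is a measurable function $T$ with values in $[0,1]$, and we write $P[T]\triangleq\int T\,\mathrm dP$. The Neyman-Pearson function is
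$$
\beta_\alpha(P,Q)\triangleq\inf\{Q[T]:\ T\text{ is a test with }P[T]\ge\alpha\}. \tag{1}
$$

### B. A Short Proof of the $\beta\beta$ Achievability Bound

Polyanskiy and Verdú [3, Th. 15] bounded the size of every code from above by a ratio of two $\beta$ functions, one for each term of the golden formula. Yang, Collins, Durisi, Polyanskiy, and Poor [4, Th. 1], [5] supplied a lower bound of the same form, the $\beta\beta$ achievability bound (Theorem 1 below). Theirs is the only proof known to us. It uses random coding, and it passes from $P_Y$ to $Q_Y$ by means of a second randomized test built from the codebook and the message. They also noted that the choice $Q_Y=P_Y$ gives a version of the dependence-testing (DT) bound [2].

We show that the implication can be reversed without loss. Given a test $T(x,y)$, we set it to zero at every output $y$ where the union bound on the probability of confusion exceeds one. The DT inequality for this truncated test yields the $\beta\beta$ bound for all $Q_Y$ at once. The only property of $\beta_\alpha$ that we use is the definition (1).

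### C. Applications

Two further results accompany the proof.

- We carry out the optimization over $Q_Y$ in the $\beta\beta$ achievability bound. When its other free parameter is also optimized, no choice improves on $Q_Y=P_Y$ (Corollary 2).
- We give a single proof of the two wideband-slope theorems [4, Ths. 2 and 3], assuming $\epsilon<1/2$ in the fading case (Theorem 3).

### D. Notation

An input distribution $P_X$ induces the joint distribution $P_{XY}$ and the output distribution $P_Y$. Juxtaposition, as in $P_XQ_Y$, denotes a product measure. Logarithms are natural, and $1\{\cdot\}$ is the indicator function. The standard normal density and upper tail are $\phi(\cdot)$ and $Q(\cdot)$. We write $\mathcal{CN}(0,v)$ for the circularly symmetric complex Gaussian distribution with variance $v$, and $\mathrm{Exp}(1)$ for the exponential distribution with unit mean.

## II. The $\beta\beta$ Achievability Bound

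We state the bound as in [4]. The ratio $0/0$ is read as $0$, and an infinite right-hand side (RHS) means that arbitrarily large codes exist.

**Theorem 1 ($\beta\beta$ achievability bound [4, Th. 1]).** *Let $0<\epsilon<1$, and let $P_X$ be any input distribution for the channel $P_{Y|X}$. Then some $(M,\epsilon)$ code satisfies*
$$
\frac M2\ \ge\ \sup_{0<\tau<\epsilon}\ \sup_{Q_Y}\ \frac{\beta_\tau(P_Y,Q_Y)}{\beta_{1-\epsilon+\tau}(P_{XY},P_XQ_Y)}. \tag{2}
$$

*Proof:* If arbitrarily large codes exist, there is nothing to prove. Otherwise, let $M$ be the largest size of an $(M,\epsilon)$ code, and put $\gamma=M/2$.

We first recall why every test $T$ on $\mathcal A\times\mathcal B$ satisfies the DT inequality
$$
\epsilon\le 1-P_{XY}[T]+\gamma\,P_XP_Y[T]. \tag{3}
$$
Draw codewords $C_0,\dots,C_M$ from $P_X$ and a threshold $U$ uniformly from $(0,1)$, all independently. Decode $y$ to the first $j$, if any, with $T(C_j,y)>U$. By the union bound, message $j$ is lost with probability at most $1-P_{XY}[T]+jP_XP_Y[T]$. Every realization is a deterministic code with $M+1$ codewords, so its error probability exceeds $\epsilon$. Averaging over $j$ gives (3).

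Now fix $0<\tau<\epsilon$ and a test $T$ with $P_{XY}[T]\ge1-\epsilon+\tau$, and define
$$
s(y)\triangleq\gamma\int T(x,y)\,P_X(\mathrm dx).
$$
Apply (3) to the truncated test $T(x,y)\,1\{s(y)\le1\}$. Truncation lowers $P_{XY}[T]$ by at most $P_Y[s>1]$, so
$$
\tau\le P_Y[s>1]+P_Y\big[s\,1\{s\le1\}\big]=P_Y\big[\min\{1,s\}\big]. \tag{4}
$$
Hence the test $\min\{1,s\}$ is admissible in (1), and for every $Q_Y$,
$$
\beta_\tau(P_Y,Q_Y)\le Q_Y[s]=\gamma\,P_XQ_Y[T]. \tag{5}
$$
Taking the infimum over $T$ proves (2). ∎

## III. Relation to Existing Bounds and Proofs

*1) The proof of Yang et al. [4, Sec. II]:* The original proof is not long, and the two proofs share the classical decoder that selects the first accepted codeword. They differ in how $Q_Y$ is introduced.

In [4], a code size and a Neyman-Pearson decoder are chosen for each pair $(\tau,Q_Y)$. The confusion event of the random code is then treated as a second randomized test, and the code is analyzed with its output drawn from $Q_Y$. The result is carried back to $P_Y$ by inverting $\alpha\mapsto\beta_\alpha(P_Y,Q_Y)$.

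Here these steps are replaced by (4) and (5), which involve no codebook. Neither the Neyman-Pearson lemma nor an inversion of $\beta_\alpha$ is needed. The function $\min\{1,s\}$ is a deterministic counterpart of the second test of [4].

*2) The DT bound [2, Ths. 17 and 18]:* Inequality (3) and its proof are not new. Threshold decoding goes back to Shannon [6], the factor $1/2$ is from [2], and general $[0,1]$-valued tests are used in [7]. Minimizing the RHS of (3) over $T$ gives the DT bound for $M+1$ codewords. Because (4) and (5) use nothing except (3), we obtain the following identity, which we have not found in the literature.

**Corollary 2.** *For every channel, every $P_X$, and every $0<\epsilon<1$,*
$$
\sup_{0<\tau<\epsilon}\ \sup_{Q_Y}\ \frac{\beta_\tau(P_Y,Q_Y)}{\beta_{1-\epsilon+\tau}(P_{XY},P_XQ_Y)}
=\sup_{0<\tau<\epsilon}\ \frac{\tau}{\beta_{1-\epsilon+\tau}(P_{XY},P_XP_Y)}. \tag{6}
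$$

*Proof:* The choice $Q_Y=P_Y$ gives "$\ge$". For the other direction, let $\gamma$ be the RHS of (6), which we may assume finite. For any test $T$, the definition of $\gamma$ gives
$$
\tau\le\gamma\,P_XP_Y[T]\quad\text{whenever}\quad 0<\tau<P_{XY}[T]-1+\epsilon .
$$
Letting $\tau$ increase to the upper endpoint yields (3). If the interval is empty, (3) is trivial. Steps (4) and (5) now apply with this $\gamma$ and give "$\le$". ∎

The RHS of (6) is the version of the DT bound obtained in [4, Sec. III]. The advantage of (2) over it is therefore computational: (2) can often be evaluated when $P_Y$ is intractable. This is consistent with [4, Fig. 4], where the DT curve is a cost-constrained variant computed with a different input distribution.

*3) Earlier changes of measure:* The bounds in [8] and [9] pass to $Q_Y$ through the supremum and the tail of $\mathrm dP_Y/\mathrm dQ_Y$, respectively. The closest precedent for our truncation is [5, Lemma 2, Eq. (29)], whose proof switches a test off where $\mathrm dP_Y/\mathrm dQ_Y$ is large. Combined with (3), that lemma gives
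$$
\frac M2\ge(\tau-\delta)\,\frac{\beta_\delta(P_Y,Q_Y)}{\beta_{1-\epsilon+\tau}(P_{XY},P_XQ_Y)},\qquad 0<\delta<\tau<\epsilon .
$$
Compared with (2), this loses the factor $\tau-\delta$ and replaces $\beta_\tau$ by $\beta_\delta$. Truncating on $\{s>1\}$, a set that does not depend on $Q_Y$, avoids both losses. Clipping a union bound at one is familiar from the random-coding union bound [2, Th. 16].

*4) Other one-shot methods:* Short derivations of bounds of DT type are also available through Poisson matching [10], pretty-good measurements [11], and pairwise error probabilities [12]. We know of no derivation of (2) by these methods.

## IV. Wideband Slope at Finite Blocklength

The principal application in [4] concerns the channel
$$
Y_i=H_iX_i+Z_i,\qquad i=1,\dots,n,
$$
where the $Z_i$ are independent and identically distributed (i.i.d.) $\mathcal{CN}(0,1)$. In the additive white Gaussian noise (AWGN) case, $H_i=1$. In the Rayleigh case, the $H_i$ are i.i.d. $\mathcal{CN}(0,1)$, independent of the noise, and known only to the receiver. Let $\kappa\triangleq\mathbb E[|H_1|^4]$, which equals $1$ and $2$, respectively.

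Let $E_{\mathrm b}^*(k,\epsilon,R)$ be the infimum of $\mathcal E/k$ over all $\mathcal E$ for which there is a $(2^k,\epsilon)$ code of blocklength $n=k/R$ whose codewords satisfy $\|x^n\|^2\le\mathcal E$. Corollary 2 suggests studying this quantity directly from (3).

**Theorem 3 ([4, Ths. 2 and 3]).** *Fix $0<\epsilon<1$ in the AWGN case, or $0<\epsilon<1/2$ in the Rayleigh case. As $k\to\infty$ and $R\to0$,*
$$
E_{\mathrm b}^*(k,\epsilon,R)=\log2+\sqrt{\frac{2\log2}{k}}\,Q^{-1}(\epsilon)+\frac{\kappa\log^22}{2}\,R+o\Big(\frac1{\sqrt k}\Big)+o(R). \tag{7}
$$

*Proof:* See the Appendix. ∎

We add three comments.

- When $kR$ is bounded, the term in $R$ is $o(1/\sqrt k)$. Thus (7) covers both regimes treated in [4].
- No range for $\epsilon$ is stated in [4, Th. 3]. Its converse relies on the analysis behind a result of [13] that assumes $0<\epsilon<1/2$, and we make this assumption explicit.
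- The proofs in [4] use a central limit theorem for functions, a partition of the codebook by $\ell_4$ norm, the Gärtner-Ellis theorem, Gaussian isoperimetry, and [13, App. IV]. The proof below uses second-moment estimates and two standard facts about log-concave densities.

## V. Concluding Remarks

The $\beta\beta$ achievability bound is the DT inequality applied to a truncated test. This separates the change of measure from the coding argument. It also shows that, for a fixed input distribution, the auxiliary distribution can make the bound easier to evaluate but cannot raise its optimal value.

## Appendix: Proof of Theorem 3

Part A reduces (7) to two claims, which are proved in Parts B and C. Part D proves a lemma needed in Part C. All limits are taken as $k\to\infty$ and $R\to0$.

### A. Reduction

Let $z=Q^{-1}(\epsilon)$, $K=k\log2$, $\theta=k^{1/4}$, and $\Delta=\sqrt{2K}+K^2/n$. For a fixed $\eta\ne0$, set
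$$
\mathcal E=K+z\sqrt{2K}+\frac{\kappa K^2}{2n}+2\eta\Delta,\qquad P=\frac{\mathcal E}{n},\qquad m=\mathcal E-\frac\kappa2\,\mathcal EP .
$$
Then $\mathcal E/k$ equals the first three terms of (7) plus $2\eta\big(\sqrt{2\log2/k}+R\log^22\big)$. It therefore suffices to prove two claims for all small $|\eta|$: a $(2^k,\epsilon)$ code with energy at most $\mathcal E$ eventually exists if $\eta>0$, and eventually does not exist if $\eta<0$.

Since $\mathcal E/K\to1$, we have $P\to0$ and
$$
K-m=-z\sqrt{2\mathcal E}-2\eta\Delta+o(\Delta).
$$
Moreover, $\Delta\ge(1-o(1))\sqrt{2\mathcal E}$, and both $\theta$ and $\mathcal EP^2$ are $o(\Delta)$. Hence, whenever $m'=m+O(\mathcal EP^2)$, we eventually have
$$
K+\theta\le m'-(z+\eta)\sqrt{2\mathcal E}\qquad\text{if }\eta>0, \tag{8}
$$
$$
K-\theta\ge m'-(z+\eta)\sqrt{2\mathcal E}\qquad\text{if }\eta<0. \tag{9}
$$

### B. Achievability

Let $\eta>0$. We take the $X_i$ i.i.d. and uniform on the four points $\sqrt{P/2}\,(\pm1\pm\mathrm j)$. Verdú [14] showed that these inputs attain the asymptotic wideband slope. Every codeword has energy $\mathcal E$.

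Let $\imath$ be the information density between $X^n$ and $(Y^n,H^n)$. Suppose that no $(2^k,\epsilon)$ code exists. The argument for (3) then applies with $M+1=2^k$. The test $1\{\imath>K+\theta\}$ has mean at most $e^{-K-\theta}$ under the product of the marginals, so
$$
\epsilon\le\mathbb P[\imath\le K+\theta]+e^{-\theta}. \tag{10}
$$

Multiplying $Y_i$ by $\sqrt2H_i^*/|H_i|$ produces two real channels with unit noise variance and inputs $\pm|H_i|\sqrt P$. Put $a_{2i-1}=a_{2i}=|H_i|\sqrt P$ and $L_l=a_l^2+a_lN_l$, where $N_l$ is the $l$th noise sample multiplied by the sign of the $l$th input. The $N_l$ are i.i.d. standard normal and independent of $H^n$. The $l$th channel has information density $L_l-\log\cosh L_l$, so
$$
\imath=\sum_{l=1}^{2n}a_lN_l+\sum_{l=1}^{2n}\big(a_l^2-\log\cosh L_l\big). \tag{11}
$$

Given $H^n$, the first sum is centered Gaussian with variance $2P\sum_i|H_i|^2$. By the law of large numbers, this sum divided by $\sqrt{2\mathcal E}$ converges in distribution to a standard normal variable.

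For the second sum, we use $\log\cosh u=u^2/2-u^4/12+O(u^6)$, which holds uniformly on $\mathbb R$, together with
$$
\mathbb E[L_l^2]=P+\kappa P^2,\qquad \mathbb E[L_l^4]=3\kappa P^2+O(P^3),\qquad \mathbb E[L_l^6]=O(P^3).
$$
The mean of the second sum is therefore
$$
2n\big(P/2-\kappa P^2/4+O(P^3)\big)=m+O(\mathcal EP^2).
$$
Because $0\le\log\cosh u\le u^2/2$, each term has second moment $O(P^2)$. Terms from different channel uses are independent, so the variance of this sum is $O(nP^2)=o(\mathcal E)$.

By (8), (11), and Chebyshev's inequality, the RHS of (10) is at most $Q(z+\eta)+o(1)$. Since $Q(z+\eta)<\epsilon$, inequality (10) eventually fails, and the code exists.

### C. Converse

We use two facts from [15, Th. 5.1 and Lemma 5.5]. First, a convolution of log-concave densities is log-concave. Second, a log-concave probability density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

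We also need the following lemma. The idea behind it, that the mode of the relevant distribution lies to the left of its mean, is used for the same purpose in [13].

**Lemma 4.** *Let $V=\sum_{i=1}^nc_i(g_i-1)$, where $c_i\ge0$ and the $g_i$ are i.i.d. $\mathrm{Exp}(1)$. Let $G$ be an independent standard normal variable. Then $\mathbb P[G+V\le-u]\ge Q(u)$ for every $u\ge0$.*

*Proof:* See Part D. ∎

Let $\eta<0$. In the Rayleigh case we have $z>0$, and we take $|\eta|\le z$. Suppose that a $(2^k,\epsilon)$ code exists. By appending one symbol, we make every codeword have energy exactly $\mathcal E$. From now on, $n$ denotes the new blocklength and $P=\mathcal E/n$. This changes $m$ by $O(P^2)$, so (9) still holds.

Put $g_i=|H_i|^2$. Let $Q_{Y^nH^n}$ be the law under which $H^n$ has its true distribution and, given $H^n$, the $Y_i$ are independent $\mathcal{CN}(0,1+Pg_i)$. For a codeword $x^n$, let $J$ be the log-likelihood ratio of its output law with respect to $Q_{Y^nH^n}$. If its decoding set is $\mathcal D$, this codeword is decoded correctly with probability at most
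$$
\mathbb P[J>K-\theta]+e^{K-\theta}Q_{Y^nH^n}[\mathcal D].
$$
Averaging over the $e^K$ disjoint decoding sets gives the usual relaxation of the meta-converse [2]:
$$
\epsilon\ge\min_{x^n}\mathbb P[J\le K-\theta]-e^{-\theta}. \tag{12}
$$
Here the minimum is over the codewords. All estimates below are uniform in $x^n$.

Direct computation gives $J=A-B$, where
$$
A=\sum_{i=1}^n\big(|Y_i|^2-|Z_i|^2\big),\qquad B=\sum_{i=1}^n\Big(\frac{Pg_i|Y_i|^2}{1+Pg_i}-\log(1+Pg_i)\Big).
$$
Let $V=\sum_i|x_i|^2(g_i-1)$. Conditioning on $H^n$ shows that
$$
A=\mathcal E+V+\sqrt{2(\mathcal E+V)}\,G,
$$
where $G$ is standard normal and independent of $H^n$. Define $S=V+\sqrt{2\mathcal E}\,G$. This variable has a log-concave density and variance
$$
\sigma^2=2\mathcal E+(\kappa-1)\sum_i|x_i|^4 .
$$
Since $|\sqrt{\mathcal E+V}-\sqrt{\mathcal E}|\le|V|/\sqrt{\mathcal E}$,
$$
\mathbb E\big[(A-\mathcal E-S)^2\big]\le2\,\mathbb E[V^2]/\mathcal E\le2\sigma^2/\mathcal E. \tag{13}
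$$

We turn to $B$. From $\mathbb E[|Y_i|^2\mid H_i]=1+g_i|x_i|^2$ we obtain
$$
\begin{aligned}
\mathbb E[B]&=\mathcal EP\,\mathbb E\Big[\frac{g_1^2}{1+Pg_1}\Big]+n\,\mathbb E\Big[\frac{Pg_1}{1+Pg_1}-\log(1+Pg_1)\Big]\\
&=\frac\kappa2\,\mathcal EP+O(\mathcal EP^2).
\end{aligned} \tag{14}
$$
Here we used that $u/(1+u)-\log(1+u)=-u^2/2+O(u^3)$ uniformly for $u\ge0$.

The terms of $B$ are independent. In the AWGN case, the $i$th term has variance at most $P^2(1+2|x_i|^2)$. In the Rayleigh case, its absolute value is at most $Pg_i(1+|Y_i|^2)$, so its variance is $O(P^2(1+|x_i|^4))$. In both cases,
$$
\mathrm{Var}[B]=O(P\sigma^2). \tag{15}
$$

By (13)–(15), we can write $J=m'+S+D$, where $m'=\mathcal E-\mathbb E[B]=m+O(\mathcal EP^2)$ and $\mathbb E[D^2]=o(\sigma^2)$. For every fixed $\delta>0$, we then eventually have
$$
\mathbb P[J\le K-\theta]\ge\mathbb P\big[S\le-(z+\eta)\sqrt{2\mathcal E}-\delta\sigma\big]-\mathbb P[D>\delta\sigma] \tag{16}
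$$
$$
\ge\mathbb P\big[S\le-(z+\eta)\sqrt{2\mathcal E}\big]-\delta-o(1) \tag{17}
$$
$$
\ge Q(z+\eta)-\delta-o(1). \tag{18}
$$
Here, (16) follows from (9), and (17) follows from the density bound $1/\sigma$ and Chebyshev's inequality. In the AWGN case, $V=0$ and (18) is an equality. In the Rayleigh case, (18) is Lemma 4 with $c_i=|x_i|^2/\sqrt{2\mathcal E}$ and $u=z+\eta$.

Since $\eta<0$, we can choose $0<\delta<Q(z+\eta)-\epsilon$. Then (18) eventually contradicts (12), which proves the converse.

### D. Proof of Lemma 4

For $t\ge0$, let $F(t)=\mathbb P[G+tV\le-u]=\mathbb E[Q(u+tV)]$. Since $F(0)=Q(u)$, it suffices to show that $F'\ge0$. The inequality $ve^{-utv}\le v$ holds for every real $v$, so
$$
F'(t)=-e^{-u^2/2}\,\mathbb E\big[Ve^{-utV}\phi(tV)\big]\ge-e^{-u^2/2}\,\mathbb E[V\phi(tV)].
$$
As $tV$ has the same form as $V$, we need only prove that $\mathbb E[V\phi(V)]\le0$.

Let $f(w)=\mathbb E[\phi(w-V)]$ be the density of $G+V$, and let $g'$ be a further independent $\mathrm{Exp}(1)$ variable. The sum $g_i+g'$ has density $ve^{-v}$ on $v\ge0$. Hence $\mathbb E[g_i\psi(g_i)]=\mathbb E[\psi(g_i+g')]$ for every bounded measurable $\psi$, and
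$$
f'(w)+wf(w)=\mathbb E[V\phi(w-V)]=\sum_{i=1}^nc_i\big(\mathbb E[f(w-c_ig')]-f(w)\big). \tag{19}
$$

The density $f$ is smooth and positive and vanishes at infinity, so it has a global maximizer $w_0$. At this point, $f'(w_0)=0$ and the RHS of (19) is nonpositive. Thus $w_0\le0$. Being log-concave, $f$ is nonincreasing on $[w_0,\infty)$. Setting $w=0$ in (19) gives $\mathbb E[V\phi(V)]=f'(0)\le0$. ∎
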